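# THE OPTIMAL RATE IN AN APPROXIMATE RADNER THEOREM FOR DISCRETE CONCAVE TEAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Radner's theorem says that person-by-person optimal policies of a smooth concave team are globally optimal. We determine, up to a constant factor in the loss, how much of this survives for discrete actions. We consider static teams of $n$ decision makers with actions in $\{0,\dots,m\}$ and nonnegative rewards that extend to concave functions of the actions. After an explicit smoothing of the reward, every person-by-person optimal policy earns a fraction $1-O(\sqrt{(\log n)/m})$ of the original optimum, for every finite information structure. Conversely, every rule that replaces each reward table by surrogates depending on that table alone admits equilibria with relative loss $\Omega(\min\{1,\sqrt{(\log n)/m}\})$. For two decision makers we obtain an approximation ratio of $1-O(m^{-1/2})$ in nearly linear time.

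**Key words.** team theory, decentralized control, person-by-person optimality, approximation algorithms, utility design

**AMS subject classifications.** 93A14, 68W25, 91A10

## 1. Introduction.

A team is a group of decision makers who share a reward but do not share their observations. Their decision rules must work well together even though each member acts only on what it has seen. The available actions are often discrete. For example, each transmitter in a wireless network may select one of finitely many power levels using a local measurement of the channel. A common way to design rules for such a system is to improve one decision maker's rule at a time. This process stops at a *person-by-person optimal* policy, which no single decision maker can improve, and one would like to know how good that policy is.

The subject began with Marschak [12], and its basic optimality theorem is due to Radner [15]. If the reward is concave and differentiable in real-valued actions, then under mild regularity conditions every person-by-person optimal policy is globally optimal. The theorem holds for any number of decision makers and any static information structure.

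Finite action sets behave differently. Tsitsiklis and Athans [17] proved that the problem is NP-hard with two decision makers. De Waal and van Schuppen [6] looked for a discrete form of Radner's theorem based on multimodularity, and found that person-by-person optimality is no longer sufficient. Conditions that restore sufficiency were given by Bauso and Pesenti [2] for binary decisions and by Ui [18] for potential games. Concavity alone does not imply these conditions.

Our starting point is the work of Cogill and Lall [5]. They observed that person-by-person optimal policies can be arbitrarily poor, and gave a linear-time algorithm for two decision makers with nonnegative rewards. Its approximation ratio is the reciprocal of the size of the smaller action set. For rewards that extend to concave functions, with $m+1$ actions each, they proved a ratio of $1/2-1/(2(m+1))$. They also noted that the guarantees of their approach deteriorate exponentially in the size of the team.

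Their algorithm can be read as a repair of person-by-person optimality. The first decision maker is given a surrogate reward, namely the average over its partner's actions, and the output is a policy in which each decision maker is optimal for the reward it was given. We call any such table-by-table replacement of rewards a *design*. The same idea is known as non-oblivious local search in combinatorial optimization [10] and as utility design in distributed control. Optimal designs are known for resource allocation problems in which welfare depends on the number of users of each resource [4, 14]. In this paper we ask how closely the best design can reproduce Radner's theorem.

Let there be $n\ge2$ decision makers, and put $\ell=\lceil\log_2(n+1)\rceil$. The first three results below concern actions in $\{0,\dots,m\}$ and nonnegative rewards with concave extensions.

- We give a design, obtained by adding independent noise to the actions, under which every person-by-person optimal policy earns at least $1-6\sqrt{\ell/m}$ times the optimal reward. The same ratio is reached after $\lceil nm\ln m\rceil$ best responses, whatever the number of observations. For two decision makers, the operation count is within a factor $O(\log m)$ of that in [5].

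- We show that no design guarantees more than $1-\frac1{32}\min\{1,\sqrt{\ell/m}\}$. This includes nonlinear designs and designs that give different surrogates to different decision makers. Thus a design can recover Radner's conclusion asymptotically **if and only if $m/\log n\to\infty$**.

- When $m/\log n\to0$, the best guarantee is within $o(1)$ of the guarantee obtained by ignoring all observations and playing the middle action.

- For arbitrary nonnegative rewards and two decision makers, the algorithm of [5] is an exactly optimal design.

For these concave teams, we know of no earlier guarantee for person-by-person optimal policies that tends to one, and of no earlier limit that applies to all designs.

Several of our tools come from elsewhere. Smoothing by noise is standard in continuous optimization [7], and our noise distribution is chosen for the same reason as the exponential perturbations in [9]. Our main inequality is a discrete relative of local smoothness [16]. Linear programming duality has been used to study equilibrium efficiency in [13, 14]. Here it shows that every good design contains finite-state estimators of the bias of a coin. We analyze these estimators through the Markov chain tree theorem, following Leighton and Rivest [11]; see [3] for a survey of such estimation problems.

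Section 2 defines the problem and the notion of a design. Section 3 presents the smoothing and proves its guarantee. Section 4 proves the limits that apply to all designs.

## 2. Problem formulation and designs.

We first describe the problem informally. A vector of observations $y=(y_1,\dots,y_n)$ is drawn at random. Decision maker $i$ sees $y_i$ and selects an action $u_i$, and the team receives a reward that depends on all observations and all actions. The observations may be correlated in any way.

**Team Decision Problem.** *We are given finite sets $Y=Y_1\times\dots\times Y_n$ and $U=U_1\times\dots\times U_n$, with $n\geq 2$, a probability mass function $p$ on $Y$, and a reward $c:Y\times U\to\mathbb R_+$. A policy $\gamma$ consists of rules $\gamma_i:Y_i\to U_i$. Its value is*
$$J(\gamma)=\sum_y p(y)\,c\bigl(y,\gamma_1(y_1),\dots,\gamma_n(y_n)\bigr).$$
*The goal is to attain $J^*=\max_\gamma J(\gamma)$.*

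We call a function $f:U\to\mathbb R_+$ a *table*, and write $c_y=c(y,\cdot)$ for the table at $y$. The vector $(t,u_{-i})$ is $u$ with its $i$th entry replaced by $t$, and $e_i$ is the $i$th unit vector. Except in Lemma 4.1 and Theorem 4.6, we take $U_i=\{0,\dots,m\}$ with $m\ge1$.

DEFINITION 2.1. *A table is* concave *if it is the restriction to $U$ of a concave function from $\mathbb R^n$ to $\mathbb R$.*

These are the tables called multimodular in [5]. We avoid that word because it has a narrower meaning in [6]. A concave extension of a table is nonnegative on the box $[0,m]^n$. Moreover, at each $x\in U$ there is a supergradient $g(x)\in\mathbb R^n$, so that
$$f(x')\le f(x)+g(x)\cdot(x'-x)\qquad\text{for all }x'\in U.\tag{2.1}$$

DEFINITION 2.2. *A* design *assigns to each table $f$ functions $\Phi_1f,\dots,\Phi_nf:U\to\mathbb R$. A policy $\gamma$ is an* equilibrium *of the design if, for each $i$, the rule $\gamma_i$ maximizes*
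$$\sum_y p(y)\,(\Phi_ic_y)(\gamma(y))$$
*with the other rules held fixed. The design has* guarantee *$\alpha\in[0,1]$ on a class $\mathcal F$ of tables if $J(\gamma)\ge\alpha J^*$ for every equilibrium of every instance whose tables lie in $\mathcal F$.*

Equilibria are determined by the surrogates, but they are evaluated with the original reward. The maps $\Phi_i$ may depend on $n$ and on the action sets, and they need not be linear or efficiently computable. Their only restriction is that they see one table at a time.

When $\Phi_1=\dots=\Phi_n$, we say that the design is *common*. Its equilibria are then exactly the person-by-person optimal policies of the surrogate team, and at least one exists.

We write $\rho(n,m)$ for the supremum of the guarantees of all designs on the class of concave tables. For continuous actions and smooth concave rewards, Radner's theorem says that the corresponding quantity is one, with no change to the reward. Our aim is to find the order of $1-\rho(n,m)$.

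## 3. An approximate Radner theorem.

A small example shows why the reward has to be changed. Suppose that there is only one joint observation and that its table is $\min\{u_1,u_2\}$. The actions $(0,0)$ are person-by-person optimal and earn nothing, while $(m,m)$ earns $m$. This happens however large $m$ is. The direction of improvement runs along a ridge that neither decision maker can climb alone. We will use noise to widen all such ridges at once.

Fix an integer $a\ge1$ with $2a+1\le m$, and a number $\theta\ge1$. Let $Z_1,\dots,Z_n$ be independent, with
$$\Pr(Z_i=z)\ \text{ proportional to }\ \theta^{-|z|},\qquad z\in\{-a,\dots,a\}.$$
Put $I=\{a,\dots,m-a\}$. For a table $f$, define
$$\tilde f(u)=\mathbb E f(u+Z),\qquad u\in I^n.$$
The *smoothed problem* has action sets $I$ and tables $\tilde c_y$, and we denote its value function by $\tilde J$. Since $Z$ has mean zero, Jensen's inequality gives $\tilde f\le f$ on $I^n$ for concave $f$. Hence, for concave tables,
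$$J(\gamma)\ge\tilde J(\gamma).\tag{3.1}$$

This construction is a common design in the sense of Definition 2.2. For $u\in U$, let $\bar u$ be the nearest point of $I^n$, and use the surrogate $\tilde f(\bar u)-|\{i:u_i\notin I\}|$. An equilibrium of this design takes values in $I$ at every observation of positive probability, and it is person-by-person optimal for the smoothed problem.

The guarantee will be expressed through the constants
$$\varepsilon=\frac{2a+1}{m},\qquad \beta=\Pr(Z_1=a),\qquad \alpha_0=\frac{(1-n\beta)(1-\varepsilon)}{\theta(\theta+2n\beta)}.$$
For $m>36\ell$, our standard choice of parameters is
$$k=\bigl\lceil\sqrt{m/\ell}\,\bigr\rceil,\qquad \theta=1+1/k,\qquad a=k\ell.\tag{3.2}$$
For $m\le36\ell$ the ratio $1-6\sqrt{\ell/m}$ is not positive, so there is nothing to prove.

ALGORITHM 3.1. *Assume that $m>36\ell$, and use the parameters* (3.2).

1. *Compute $\tilde c_y$ for each $y$, and choose any policy with values in $I$.*
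2. *Repeat the following $\lceil nm\ln m\rceil$ times. Compute each decision maker's best response in the smoothed problem, and adopt one that increases $\tilde J$ the most.*

The analysis needs two properties of concave tables. The first says that we can make room for the noise at a small cost.

LEMMA 3.2. *Let $\kappa(t)=\lceil(1-\varepsilon)t+a\rceil$, applied to vectors coordinatewise. If $f$ is a concave table and $w\in U$, then $\kappa(w)\in I^n$ and*
$$f(\kappa(w)+z)\ge(1-\varepsilon)f(w)\qquad\text{for all }z\in\{-a,\dots,a\}^n.$$

*Proof.* Every coordinate of $\kappa(w)+z-(1-\varepsilon)w$ lies between $0$ and $2a+1=\varepsilon m$. Thus $\kappa(w)+z=(1-\varepsilon)w+\varepsilon x$ for some $x\in[0,m]^n$. This point lies in the box for every $z$, so $\kappa(w)\in I^n$. The inequality follows because the extension of $f$ is concave and is nonnegative at $x$. ∎

The second property takes the place of the gradient inequality in Radner's argument. It says that if some action vector is much better than the present one, then a weighted sum of individual unit steps detects this. It is essential that the direction and weight of step $i$ depend only on coordinate $i$, and not on the table.

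LEMMA 3.3. *Let $f$ be a concave table, $u\in I^n$, and $w\in U$. Put $v=\kappa(w)$ and $\sigma_i=\operatorname{sign}(v_i-u_i)$. Then*
$$\sum_{i=1}^n|v_i-u_i|\bigl(\tilde f(u+\sigma_ie_i)-\tilde f(u)\bigr)\ \ge\ (\theta+2n\beta)\bigl(\alpha_0f(w)-\tilde f(u)\bigr).\tag{3.3}$$

*Proof.* Indices with $\sigma_i=0$ contribute nothing and are omitted throughout. Let $\varphi$ be the mass function of $Z$, taken to be zero outside $B=\{-a,\dots,a\}^n$. The left side of (3.3) equals
$$\sum_i\sum_{z\in B}\varphi(z)\,|v_i-u_i|\,\bigl(f(u+z+\sigma_ie_i)-f(u+z)\bigr).\tag{3.4}$$

We begin with the terms in which $z_i=\sigma_ia$. Write $x=u+z$. The point $x+(v_i-u_i)e_i$ belongs to $U$, so concavity along this line gives
$$|v_i-u_i|\bigl(f(x+\sigma_ie_i)-f(x)\bigr)\ge f\bigl(x+(v_i-u_i)e_i\bigr)-f(x)\ge-f(x).$$
For fixed $i$, these terms therefore sum to at least $-\beta h(\sigma_ia)$, where $h(t)=\mathbb E[f(u+Z)\mid Z_i=t]$. The function $h$ is concave and nonnegative on $\{-a,\dots,a\}$, so
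$$h(t)\ge\frac{a+\sigma_it}{2a}\,h(\sigma_ia).$$
Averaging over $t=Z_i$ gives $\tilde f(u)\ge h(\sigma_ia)/2$, an estimate of the same kind as [5, Theorem 4.5]. The total contribution of these terms to (3.4) is thus at least
$$-2n\beta\tilde f(u).\tag{3.5}$$

In each remaining term, take $z+\sigma_ie_i$ as the new summation variable. By (2.1), we have $f(x)-f(x-\sigma_ie_i)\ge\sigma_ig_i(x)$. The remaining terms therefore sum to at least
$$\sum_{z\in B}\varphi(z)\sum_i\omega_i(z)t_i(z),\tag{3.6}$$
where
$$t_i(z)=(v_i-u_i)\,g_i(u+z),\qquad \omega_i(z)=\frac{\varphi(z-\sigma_ie_i)}{\varphi(z)}.$$
The weight $\omega_i(z)$ is zero if $z_i=-\sigma_ia$. Otherwise it is $\theta$ or $1/\theta$.

Fix $z$. Let $P$ be the sum of the positive numbers among the $t_i(z)$, and let $-N$ be the sum of the negative ones. Applying (2.1) at $x=u+z$ with $x'=v+z$ gives
$$P-N\ge f(v+z)-f(u+z).$$
Next let $x'$ agree with $v+z$ in the coordinates where $t_i(z)<0$, and with $u+z$ elsewhere. This point also belongs to $U$. Now (2.1) gives $0\le f(x')\le f(u+z)-N$, so
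$$N\le f(u+z).$$

If none of the weights is zero, these two inequalities and Lemma 3.2 yield
$$\begin{aligned}\sum_i\omega_i(z)t_i(z)&\ge\frac{P-N}{\theta}-\Bigl(\theta-\frac1\theta\Bigr)N\\&\ge\frac{f(v+z)}{\theta}-\theta f(u+z)\\&\ge\frac{1-\varepsilon}{\theta}f(w)-\theta f(u+z).\end{aligned}$$
If some weight is zero, the sum is still at least $-\theta N\ge-\theta f(u+z)$. This second case has probability at most $n\beta$. Hence (3.6) is at least
$$\frac{(1-n\beta)(1-\varepsilon)}{\theta}f(w)-\theta\tilde f(u).$$
Adding (3.5) proves (3.3). ∎

We now apply this inequality to policies.

THEOREM 3.4. *Suppose that all tables are nonnegative and concave. Every person-by-person optimal policy $\gamma$ of the smoothed problem satisfies $J(\gamma)\ge\alpha_0J^*$. In particular, if $m>36\ell$ and the parameters are given by* (3.2)*, then*
$$J(\gamma)\ge\Bigl(1-6\sqrt{\ell/m}\Bigr)J^*.$$

*Proof.* Let $\gamma$ be any policy with values in $I$, and let $\gamma^*$ be optimal for the original problem. For each $y_i$ of positive probability, define
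$$r_i(y_i)=\max_{t\in I}\ \mathbb E\bigl[\tilde c_y(t,\gamma(y)_{-i})-\tilde c_y(\gamma(y))\ \big|\ y_i\bigr]\ \ge0.$$
Then $r_i=\mathbb E\,r_i(y_i)$ is the increase in $\tilde J$ produced by a best response of decision maker $i$.

Apply Lemma 3.3 with $f=c_y$, $u=\gamma(y)$, and $w=\gamma^*(y)$. The direction $\sigma_i$ and the weight $|v_i-u_i|\le m$ are functions of $y_i$ alone, and $u_i+\sigma_i\in I$. Conditionally on $y_i$, the $i$th term on the left of (3.3) therefore has expectation at most $m\,r_i(y_i)$. It follows that
$$m\sum_ir_i\ge(\theta+2n\beta)\bigl(\alpha_0J^*-\tilde J(\gamma)\bigr).$$
The left side is nonnegative and $\theta+2n\beta\ge1$, so
$$m\sum_ir_i\ \ge\ \alpha_0J^*-\tilde J(\gamma).\tag{3.7}$$
At a person-by-person optimal policy every $r_i$ is zero. Together with (3.1), this proves the first assertion.

Now use (3.2), and put $\delta=\sqrt{\ell/m}<1/6$. Then $1/k\le\delta$. Since $\ell\ge2$,
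$$\varepsilon\le2\delta+\frac{2\ell+1}{m}\le2\delta+\tfrac52\delta^2<1,$$
so the parameters are admissible. Also $\theta^k\ge2$, and hence $\theta^a\ge2^\ell\ge n+1$. This gives
$$\beta\le\frac{\theta^{-a}}{2\sum_{j=1}^a\theta^{-j}}=\frac1{2k(\theta^a-1)}\le\frac{\delta}{2n}.$$
Consequently,
$$\alpha_0\ge\frac{(1-\delta/2)(1-2\delta-\frac52\delta^2)}{(1+\delta)(1+2\delta)}\ge1-\tfrac{11}2\delta-\tfrac52\delta^2\ge1-6\delta+\frac1m.\tag{3.8}$$
The last step uses $1/m\le\delta^2/2$ and $3\delta^2\le\delta/2$. ∎

Inequality (3.7) holds at every policy with values in $I$, so we need not wait for the best responses to converge.

THEOREM 3.5. *For nonnegative concave tables and $m>36\ell$, Algorithm* 3.1 *returns a policy with $J(\gamma)\ge(1-6\sqrt{\ell/m})J^*$. It uses $O(n|Y||U|+n^2m^2|Y|\log m)$ arithmetic operations and table lookups. For $n=2$, this is $O(|Y_1||Y_2||U_1||U_2|\log m)$.*

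*Proof.* Let $\Delta_t$ be the value of $\alpha_0J^*-\tilde J$ after $t$ repetitions of step 2. By (3.7), some decision maker can gain at least $\Delta_t/(nm)$. Therefore
$$\Delta_{t+1}\le\Bigl(1-\frac1{nm}\Bigr)\Delta_t.$$
Since $\Delta_0\le J^*$, the final value is at most $J^*/m$. The ratio follows from (3.1) and (3.8).

The smoothed tables can be computed one coordinate at a time. Along a line, the one-sided sums $S(t)=\sum_{j=1}^a\theta^{-j}f(t-j)$ satisfy
$$S(t+1)=\theta^{-1}\bigl(S(t)+f(t)\bigr)-\theta^{-a-1}f(t-a),$$
and the sums on the other side satisfy the reflected recursion. Each line thus costs $O(m)$ operations, and step 1 costs $O(n|Y||U|)$. A best response costs $O(m|Y|)$, and step 2 computes $O(n^2m\log m)$ of them. ∎

The constant 6 was chosen for convenience, and the formula for $\alpha_0$ gives better numbers in particular cases. With $n=2$ and uniform noise ($\theta=1$), the choices $a=10,36,120$ give ratios of at least $0.60$, $0.85$, $0.95$ for $m=10^2,10^3,10^4$, respectively. For small $m$, the bound of [5] is better than ours.

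Theorem 3.4 has three immediate extensions. First, suppose that each table is a sum of nonnegative concave terms, each involving at most $d\ge2$ decision makers. Inequality (3.3) is linear in $f$, so it can be applied term by term with $d$ in place of $n$. We may therefore take $\ell=\lceil\log_2(d+1)\rceil$. In particular, a network of any size with pairwise rewards of this kind has loss $O(m^{-1/2})$.

Second, adding a constant to a table does not affect best responses in the smoothed problem. For concave rewards of arbitrary sign, and hence for convex costs, we may subtract the minimum of each table. This gives
$$J^*-J(\gamma)\le6\sqrt{\ell/m}\,\Bigl(J^*-\mathbb E\min_uc(y,u)\Bigr).$$

Third, the theorem covers mixed and correlated equilibria of the smoothed problem. Appending the recommended action to each observation turns such an equilibrium into a person-by-person optimal policy, and it cannot decrease $J^*$.

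## 4. Limits on all designs.

The loss in Theorem 3.4 comes from balancing the size of the noise against the smoothness that it provides. It is not evident that other designs must face the same tradeoff. In this section we show that they do. The proof uses only the two concave tables
$$f^+(u)=\min_iu_i,\qquad f^-(u)=\min_i\,(m-u_i).$$

Our first step eliminates the surrogates. A *rate matrix* on a finite set is a nonnegative array $Q(s,t)$. A probability distribution $\pi$ is *stationary* for $Q$ if
$$\sum_{s,t}\pi(s)Q(s,t)\bigl(h(t)-h(s)\bigr)=0\qquad\text{for every function }h.$$
This is the usual notion for a continuous-time Markov chain, and such a distribution always exists.

LEMMA 4.1. *Let the $U_i$ be arbitrary finite sets. Suppose that a design has guarantee $\alpha$ on a finite class $\mathcal F$. Then there are rate matrices $Q_i^b$ on $U_i$, one for each $i$ and each $b\in U_i$, with the following property. Let $\nu$ be any distribution on $U$, with marginals $\nu_i$, and let $\pi_i$ be stationary for $\sum_b\nu_i(b)Q_i^b$. Then*
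$$\mathbb E_{u\sim\pi_1\times\dots\times\pi_n}f(u)\ \ge\ \alpha\,\mathbb E_{v\sim\nu}f(v)\qquad\text{for every }f\in\mathcal F.\tag{4.1}$$

*Proof.* Index the tables as $f_j$, with $j\in\mathbb Z_K$. For each $i$ and each $s,b,t\in U_i$, define a function of $(j,u,v)\in\mathbb Z_K\times U\times U$ by
$$D_{i,s,b,t}(j,u,v)=\mathbf 1[u_i=s,\ v_i=b]\,\bigl((\Phi_if_j)(t,u_{-i})-(\Phi_if_j)(u)\bigr).$$
Let $\mu$ be a distribution of $(j,u,v)$ under which all of these functions have nonpositive expectation. We claim that
$$\mathbb E_\mu\bigl[f_j(u)-\alpha f_j(v)\bigr]\ge0.\tag{4.2}$$

To prove this we construct an instance. Draw $(j,u,v)$ from $\mu$, and independently draw $\xi$ uniformly from $\mathbb Z_K$. The observations are
$$y_1=(u_1,v_1,\xi),\qquad y_2=(u_2,v_2,\xi+j),\qquad y_i=(u_i,v_i)\quad(i\ge3).$$
The joint observation determines $j$, so we may set $c_y=f_j$. Each of $\xi$ and $\xi+j$, taken alone, is independent of $(j,u,v)$. The law of $(j,u,v)$ given $y_i$ is therefore its law given $(u_i,v_i)$.

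Our assumption on $\mu$ now says that the policy $\gamma_i(y_i)=u_i$ is an equilibrium. The policy that plays $v_i$ is also available, so
$$\mathbb E_\mu f_j(u)\ge\alpha J^*\ge\alpha\,\mathbb E_\mu f_j(v).$$
This proves (4.2).

The assumptions on $\mu$ and the conclusion (4.2) are homogeneous linear inequalities in a finite nonnegative vector. Farkas' lemma provides multipliers $Q_i^b(s,t)\ge0$ such that, for all $j,u,v$,
$$f_j(u)-\alpha f_j(v)+\sum_i\sum_tQ_i^{v_i}(u_i,t)\bigl((\Phi_if_j)(t,u_{-i})-(\Phi_if_j)(u)\bigr)\ge0.$$
Fix $j$, and average this inequality over independent $u\sim\pi_1\times\dots\times\pi_n$ and $v\sim\nu$. Conditionally on $u_{-i}$, the $i$th inner sum has mean zero by stationarity. What remains is (4.1). ∎

Apply the lemma to $\{f^+,f^-\}$, and let $v$ equal $(m,\dots,m)$ with probability $\tau$ and $(0,\dots,0)$ otherwise. Each decision maker then corresponds to a Markov chain with $m+1$ states, driven by a coin of bias $\tau$. If $\alpha$ is close to one, (4.1) requires independent samples from all $n$ chains to lie near $\tau m$ simultaneously. The next lemma limits how well any one chain can distinguish nearby biases. Its polynomial representation is the one used in [11]. We write
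$$\tau(\lambda)=\frac{e^\lambda}{1+e^\lambda}.$$

LEMMA 4.2. *Let $Q$ and $Q'$ be rate matrices on $m+1$ states. There are distributions $\pi^\lambda$, $\lambda\in\mathbb R$, stationary for $(1-\tau(\lambda))Q+\tau(\lambda)Q'$, with the following properties.*

(a) *For every state $s$, we have $\pi^\lambda(s)\ge e^{-m|\lambda|}\pi^0(s)$.*

(b) *For every $h>0$ there is a continuous function $L\ge0$ such that*
$$\sum_s\sqrt{\pi^{\lambda-h}(s)\,\pi^{\lambda+h}(s)}\ge e^{-L(\lambda)}\quad\text{for all }\lambda,\qquad \int_{-\infty}^\infty L(\lambda)\,d\lambda\le\frac{mh^2}2.$$

*Proof.* Rescaling the rates does not change the stationary distributions, so we may use $Q+e^\lambda Q'$. The set of transitions with positive rate does not depend on $\lambda$. Fix a closed communicating class $C$, and let $\pi^\lambda$ be the stationary distribution supported on $C$.

The Markov chain tree theorem [1, 11] states that, for $s\in C$, the probability $\pi^\lambda(s)$ is proportional to the total weight of the spanning trees of $C$ directed toward $s$. The weight of a tree is the product of the rates on its $|C|-1\le m$ edges. Hence there are coefficients $b_{sj}\ge0$, independent of $\lambda$ and not all zero, such that
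$$\pi^\lambda(s)=e^{-\psi(\lambda)}\sum_{j=0}^mb_{sj}e^{j\lambda},\qquad \psi(\lambda)=\ln\sum_{s}\sum_{j=0}^mb_{sj}e^{j\lambda}.$$
The numbers $1,e^\lambda,\dots,e^{m\lambda}$ are within a factor $e^{m|\lambda|}$ of one another, which proves (a).

The function $\psi$ is smooth and convex, with $0\le\psi'\le m$. By the Cauchy–Schwarz inequality,
$$\Bigl(\sum_jb_{sj}e^{j(\lambda-h)}\Bigr)^{1/2}\Bigl(\sum_jb_{sj}e^{j(\lambda+h)}\Bigr)^{1/2}\ge\sum_jb_{sj}e^{j\lambda}.$$
Summing over $s$ gives the first inequality in (b), with
$$L(\lambda)=\frac{\psi(\lambda-h)+\psi(\lambda+h)}2-\psi(\lambda)=\frac12\int_{-h}^h(h-|t|)\,\psi''(\lambda+t)\,dt.$$
The second inequality follows from $\int\psi''\le m$. ∎

These two lemmas give the converse to Theorem 3.4.

THEOREM 4.3. *If a design has guarantee $\alpha$ on $\{f^+,f^-\}$, then*
$$1-\alpha\ \ge\ \frac1{26}\min\Bigl\{1,\sqrt{\frac{2\ln n}{m}}\Bigr\}.$$

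*Proof.* Take the matrices from Lemma 4.1. For each $i$, apply Lemma 4.2 to $Q_i^0$ and $Q_i^m$, obtaining distributions $\pi_i^\lambda$. Put $\eta=1-\alpha$. If the variables $X_i\sim\pi_i^\lambda$ are independent, then (4.1) for $f^+$ and $f^-$ reads
$$\mathbb E\min_iX_i\ge\alpha\tau(\lambda)\,m,\qquad \mathbb E\max_iX_i\le\bigl(\alpha\tau(\lambda)+\eta\bigr)m.\tag{4.3}$$

Let $h=\min\{1,\sqrt{2\ln n/m}\}$, and let $L_i$ be the functions given by Lemma 4.2(b). The average of $L_2,\dots,L_n$ is nonnegative and has integral at most $mh^2/2$. There is therefore a point $\lambda\in[-1,1]$ at which
$$\frac1{n-1}\sum_{i=2}^nL_i(\lambda)\le\frac{mh^2}4\le\frac{\ln n}2.$$
Fix this $\lambda$, and put $H_i=\sum_s\bigl(\pi_i^{\lambda-h}(s)\pi_i^{\lambda+h}(s)\bigr)^{1/2}$. Jensen's inequality gives
$$\sum_{i=2}^nH_i^2\ge\sum_{i=2}^ne^{-2L_i(\lambda)}\ge\frac{n-1}n\ge\frac12.$$

For two distributions with $H=\sum_s\sqrt{\pi(s)\pi'(s)}$, the Cauchy–Schwarz inequality bounds the total variation distance by
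$$\tfrac12\sum_s|\pi(s)-\pi'(s)|\le\tfrac12\sqrt{(2-2H)(2+2H)}=\sqrt{1-H^2}\le e^{-H^2/2}.$$
We can thus couple $X_i\sim\pi_i^{\lambda-h}$ and $X_i'\sim\pi_i^{\lambda+h}$ so that they differ with probability at most $e^{-H_i^2/2}$. Take these pairs to be independent for different $i$. Let $A$ be the event that $X_i\ne X_i'$ for all $i\ge2$. Then $\Pr(A)\le e^{-1/4}$, and $A$ is independent of $(X_1,X_1')$.

We always have $\min_iX_i'-\max_iX_i\le X_1'-X_1$. Outside $A$, some pair coincides, and the left side is at most zero. Hence
$$\min_iX_i'-\max_iX_i\le(X_1'-X_1)\,\mathbf 1_A.\tag{4.4}$$
Put $d=\alpha\bigl(\tau(\lambda+h)-\tau(\lambda-h)\bigr)$. By (4.3), the left side of (4.4) has expectation at least $(d-\eta)m$. Again by (4.3),
$$\mathbb E(X_1'-X_1)\le\mathbb E\max_iX_i'-\mathbb E\min_iX_i\le(d+\eta)m.$$
Taking expectations in (4.4) gives $d-\eta\le e^{-1/4}(d+\eta)$, that is, $\eta\ge d\tanh(1/8)$.

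Finally, since $|\lambda|\le1$ and $h\le1$,
$$\tau(\lambda+h)-\tau(\lambda-h)=\frac{\sinh h}{\cosh\lambda+\cosh h}\ge\frac h{2\cosh1}.$$
As $\tanh(1/8)/(2\cosh1)>1/25$, we obtain $\eta\ge(1-\eta)h/25$. Therefore $\eta\ge h/(25+h)\ge h/26$. ∎

COROLLARY 4.4. *For all $n\ge2$ and $m\ge1$, with $\ell=\lceil\log_2(n+1)\rceil$,*
$$\frac1{32}\min\Bigl\{1,\sqrt{\frac\ell m}\Bigr\}\ \le\ 1-\rho(n,m)\ \le\ 6\sqrt{\frac\ell m}.$$
*The same bounds hold if only common designs are allowed. Along any sequence of pairs $(n,m)$, we have $\rho(n,m)\to1$ if and only if $m/\log n\to\infty$.*

*Proof.* The upper bound is trivial for $m\le36\ell$. Otherwise it is Theorem 3.4, which uses a common design. For the lower bound, $\ell\le2\log_2n$ gives $2\ln n\ge\ell\ln2$. Now apply Theorem 4.3, noting that $\sqrt{\ln2}/26>1/32$. ∎

This is a limit on person-by-person optimality and not on computation. A central planner can replace each table by its smallest concave extension on the box and find an optimal real-valued policy by linear programming. The proof of Lemma 3.2, with $a=0$ and real $w$, rounds that policy with relative loss at most $1/m$. Corollary 4.4 shows that no design makes all of its equilibria this good when $m$ is large. The square root and the dependence on $n$ are both unavoidable.

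For very large teams, the same Markov chains identify the limiting guarantee exactly.

THEOREM 4.5. *For all $n\ge2$ and $m\ge1$,*
$$\frac{\lfloor m/2\rfloor}m\ \le\ \rho(n,m)\ \le\ \frac{\lfloor m/2\rfloor}m+n^{-1/(2m)}+e^{-\sqrt n/4}.$$
*The lower bound is guaranteed by always playing $\lfloor m/2\rfloor$. The difference between the bounds tends to zero when $m/\log n\to0$.*

*Proof.* Put $b=\lfloor m/2\rfloor$. For any $w\in U$,
$$(b,\dots,b)=\frac bm\,w+\Bigl(1-\frac bm\Bigr)x,\qquad\text{where}\quad x_i=\frac{b(m-w_i)}{m-b}\in[0,m].$$
Thus $f(b,\dots,b)\ge(b/m)f(w)$ for every concave table. The common surrogate $-\sum_i|u_i-b|$ enforces this constant policy, which proves the lower bound.

For the upper bound, consider a design with guarantee $\alpha$, and use the distributions in (4.3). Under each $\pi_i^0$, at least one of the events $\{X_i\le b\}$ and $\{m-X_i\le b\}$ has probability $1/2$ or more. Suppose that the first does for at least $n/2$ indices.

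Take $\lambda=(\ln n)/(2m)$. By Lemma 4.2(a), each of these events has probability at least $1/(2\sqrt n)$ under $\pi_i^\lambda$. By independence,
$$\Pr\Bigl(\min_iX_i>b\Bigr)\le\Bigl(1-\frac1{2\sqrt n}\Bigr)^{n/2}\le e^{-\sqrt n/4}.$$
The first inequality in (4.3) gives $\alpha\tau(\lambda)\le b/m+e^{-\sqrt n/4}$. Since $1-\tau(\lambda)\le e^{-\lambda}=n^{-1/(2m)}$, the claimed bound follows.

Otherwise, the second event has probability at least $1/2$ for at least $n/2$ indices. The same argument then applies with $-\lambda$ and the second inequality in (4.3). ∎

Lemma 4.1 also settles the question when concavity is dropped.

THEOREM 4.6. *Suppose that $|U_1|\ge|U_2|=\dots=|U_n|=q$. The best guarantee of a design on the class of all nonnegative tables is exactly $q^{-(n-1)}$. In particular, for two decision makers it is $1/\min\{|U_1|,|U_2|\}$.*

*Proof.* Attainability is the argument of [5], which we include for completeness. Let $\Phi_if$ be the uniform average of $f$ over $u_{i+1},\dots,u_n$. For an equilibrium $\gamma$, put $G_i=\mathbb E(\Phi_ic_y)(\gamma(y))$. Comparing $\gamma_1$ with the first rule of an optimal policy and using nonnegativity gives $G_1\ge q^{-(n-1)}J^*$. For $i\ge2$, comparing $\gamma_i$ with the $q$ constant rules and averaging gives $G_i\ge G_{i-1}$. Since $G_n=J(\gamma)$, the design has the stated guarantee.

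For the converse, identify $U_2,\dots,U_n$ and a subset of $U_1$ with $\mathbb Z_q$. For $s=(s_2,\dots,s_n)\in\mathbb Z_q^{n-1}$, let $f_s$ be the indicator of the set
$$\{(t,\,t+s_2,\dots,t+s_n):t\in\mathbb Z_q\},$$
and let $\nu^s$ be uniform on this set. Apply Lemma 4.1 to the class of these tables. The marginals of $\nu^s$ do not depend on $s$, so one product distribution $\pi$ satisfies $\mathbb E_\pi f_s\ge\alpha$ for every $s$. The $q^{n-1}$ sets are disjoint, and therefore $\alpha q^{n-1}\le1$. ∎

## 5. Conclusions.

We have determined the order of the smallest loss with which a table-by-table change of rewards carries Radner's theorem over to discrete actions. For nonnegative concave rewards, $n$ decision makers, and $m+1$ equally spaced actions each, this loss is $\Theta(\min\{1,\sqrt{(\log n)/m}\})$. Independent noise in the actions attains it, and the number of best responses required does not depend on the information structure. No other design has a loss of smaller order, because a design with a smaller loss would yield finite-state estimators more accurate than their number of states allows. Without concavity, the averaging rule of Cogill and Lall is already the best design for two decision makers.

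We have not determined the leading constant in the concave case. Our converse also concerns only the worst equilibrium of a fixed design, so it leaves open what best responses can achieve when the surrogate changes during the iteration.
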